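\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{parskip}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calN}{\mathcal{N}}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{A short derivation of the minimax risk of sparse linear regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guo, Ghosh, Weng and Maleki determined the minimax risk for estimating a $k$-sparse vector in $\R^p$ from $n$ observations with isotropic Gaussian design and noise variance $\sigma^2$. It equals $(2+o(1))\sigma^2k\log(p/k)/n$ whenever $k/p\to0$ and $k\log(p/k)/n\to0$. We give an elementary proof of both the upper and the lower bound under the same assumptions. Our estimator runs best subset selection on a vanishing fraction of the data, and then takes one soft-thresholded gradient step on the rest. The proof uses H\"older's inequality and explicit moments of normal and chi-square variables. It needs no restricted eigenvalues, covering arguments or concentration inequalities, and the estimator does not require knowledge of $\sigma$.
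\end{abstract}

\section{The regression model and its minimax risk}

Suppose that we observe pairs $(x_i,y_i)\in\R^p\times\R$ satisfying
\begin{equation}\label{eq:model}
y_i=x_i^T\beta+z_i,\qquad x_i\sim\calN(0,I_p),\quad z_i\sim\calN(0,\sigma^2),\qquad i=1,\ldots,n,
\end{equation}
where $\sigma>0$ and all the $x_i$ and $z_i$ are independent. In matrix form, $y=X\beta+z$. The unknown vector $\beta$ belongs to the set $\Theta_k$ of vectors in $\R^p$ with at most $k$ non-zero coordinates, where $1\le k\le p$. The quantity of interest is the random-design minimax risk
\begin{equation}\label{eq:risk}
R_R(\Theta_k,\sigma):=\inf_{\hat\beta}\sup_{\beta\in\Theta_k}\E_\beta\|\hat\beta-\beta\|_2^2,
\end{equation}
in which $\E_\beta$ averages over the design as well as the noise. All limits are taken as $n\to\infty$, and $k$, $p$ and $\sigma$ may depend on $n$.

Both the set $\Theta_k$ and the loss are unbounded. An upper bound on \eqref{eq:risk} therefore cannot discard badly conditioned designs merely because they are rare.

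\section{Earlier approximations of the minimax risk}

We group the existing results by the precision with which they describe \eqref{eq:risk}.

\subsection{Rate-optimal results}

Under eigenvalue conditions on a fixed design, the optimal order of the squared error is $\sigma^2k\log(p/k)/n$. It is attained by best subset selection \cite{RWY} and by the Lasso and SLOPE \cite{BLT}. Verzelen \cite{V12} showed that $R_R(\Theta_k,\sigma)$ has this order when $p\ge2k$ and $k\log(p/k)/n$ is at most a suitable constant. These results leave the leading constant undetermined.

\subsection{Sharp constants in probability}

For orthogonal designs the leading constant is $2$, and soft thresholding attains it \cite{DJHS,J}. For model \eqref{eq:model}, Su and Cand\`es \cite{SC} obtained the same constant in probability, assuming $k/p\to0$ and $(k\log p)/n\to0$. Their lower bound also holds if the second condition is weakened to $\log(p/k)/n\to0$, and it passes to the expected loss by Markov's inequality. Sharp upper bounds in probability are known for two-step procedures as well. Javanmard and Montanari \cite{JM} soft threshold the debiased Lasso, and Ndaoud \cite{N} applies a hard thresholding step to a rate-optimal initial estimator. Upper bounds in probability do not by themselves control \eqref{eq:risk}.

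\subsection{The sharp constant in expectation}\label{ssec:known}

The constant for \eqref{eq:risk} was established by Guo, Ghosh, Weng and Maleki \cite{GGWM}. Theirs is the only proof we know of, and the later paper \cite{GGWM2} quotes the result from it. Their estimator is the Lasso when the design is well conditioned and best subset selection otherwise. The proof has four parts:
\begin{itemize}
\item[(a)] a restricted eigenvalue bound, from a matrix deviation inequality and a Gaussian width estimate;
\item[(b)] moment bounds for best subset selection, which rest on negative moments of the smallest sparse eigenvalue, obtained by a covering argument;
\item[(c)] a constant-sharp bound for the Lasso, which refines \cite{BLT,BZ} and uses Gaussian order statistics and concentration of measure;
\item[(d)] the lower bound, which is taken from \cite{SC}.
\end{itemize}

\section{Our contribution}

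We give a short, self-contained proof of the main theorem of \cite{GGWM}.

\begin{theorem}[Theorem 5 in \cite{GGWM}]\label{thm:main}
In model \eqref{eq:model}, if $k/p\to0$ and $k\log(p/k)/n\to0$, then
\[
R_R(\Theta_k,\sigma)=\frac{(2+o(1))\,\sigma^2k\log(p/k)}{n}.
\]
\end{theorem}

Parts (a)--(d) are replaced by three moment calculations. Each builds on a known idea.

\begin{itemize}
\item \emph{A consistent pilot is enough.} On fresh data, the error of a sparse pilot $b$ acts as extra Gaussian noise. One thresholded gradient step from $b$ then has risk at most $(2+o(1))k\log(p/k)/n$ times $\sigma^2+\|b-\beta\|_2^2$. The closest precedents are the two-step estimator of \cite{JM} and the selector of Ndaoud and Tsybakov \cite{NT}, who split the sample, debias and threshold in order to recover the support. The same heuristic underlies state evolution for message passing \cite{DMM}. We scale the threshold by the norm of the residual, as the square-root Lasso does \cite{BCW}. The bound then holds however poor $b$ is, so there is no exceptional event to treat.

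\item \emph{Consistency requires no eigenvalue bound.} For least squares on a fixed set of columns, the ratio of the prediction error to the residual sum of squares has moments bounded independently of $\beta$. This follows from the exact distributions given by Breiman and Freedman \cite{BF} and Leeb \cite{L}, which are used for model selection in \cite{L,V10}. A single high moment of this ratio handles all $\binom pk$ sets at once.

\item \emph{The lower bound requires one moment of a likelihood ratio.} We use the standard prior with one spike per block \cite{J,SC}. We bound the largest likelihood ratio in a block by a power sum, as in Arimoto's strong converse \cite{A}. Venkataramanan and Johnson \cite{VJ} have applied related strong converse bounds to compressed sensing.
\end{itemize}

Our contribution is to combine these ideas into a proof of Theorem \ref{thm:main}. No result of the cited papers is assumed below.

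\section{Roadmap and proof of Theorem \ref{thm:main}}

We write $X_j$ for the $j$th column of $X$ and $e_j$ for the $j$th coordinate vector. For $S\subseteq\{1,\ldots,p\}$, the symbols $X_S$ and $\beta_S$ denote the columns and coordinates indexed by $S$. For a random variable $W$, let $\|W\|_{L^a}=(\E|W|^a)^{1/a}$. Maxima are controlled by one inequality. If $W_1,\ldots,W_M$ are non-negative random variables, with any dependence, and $a\ge1$, then Jensen's inequality gives
\begin{equation}\label{eq:max}
\E\max_jW_j\le\Big(\sum_j\E W_j^a\Big)^{1/a}\le M^{1/a}\max_j\|W_j\|_{L^a}.
\end{equation}

To define the estimator, set
\begin{equation}\label{eq:tuning}
\delta=\Big(\frac{k\log(ep/k)}{n}\Big)^{1/3},\qquad m=\lceil\delta n\rceil,\qquad N=n-m,\qquad t=\sqrt{2\log(p/k)}.
\end{equation}
Under the assumptions of the theorem, $\delta\to0$, $N/n\to1$, $t\to\infty$ and $k/m\le\delta^2\to0$. In particular, $k<m<n$ for large $n$. Let $(X',y')$ be the first $m$ observations and $(X'',y'')$ the other $N$. There are two steps.

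\begin{itemize}
\item Best subset selection. For each set $S$ of size $k$, let $b^{(S)}\in\R^p$ be the almost surely unique minimizer of $\|y'-X'b\|_2$ among vectors $b$ supported in $S$. Let $\hat S$ minimize $\|y'-X'b^{(S)}\|_2$, with ties broken in a fixed order. The pilot is $\tilde\beta=b^{(\hat S)}\in\Theta_k$.

\item Soft thresholding. For $b\in\R^p$, put
\begin{equation}\label{eq:stepdef}
r=y''-X''b,\qquad v=b+\frac1N(X'')^Tr,\qquad \lambda=\frac{t\|r\|_2}{N},
\end{equation}
and define $\Psi(b)\in\R^p$ by $\Psi_j(b)=\sign(v_j)(|v_j|-\lambda)_+$. The final estimator is $\hat\beta^*=\Psi(\tilde\beta)$.
\end{itemize}

We will establish the following three statements, the last two uniformly over $\beta\in\Theta_k$:
\begin{align}
&\liminf_{n\to\infty}\frac{n\,R_R(\Theta_k,\sigma)}{\sigma^2k\log(p/k)}\ge2,\label{eq:lower}\\
&\sigma^2+\E_\beta\|\tilde\beta-\beta\|_2^2\le(1+o(1))\,\sigma^2,\label{eq:pilot}\\
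&\E_\beta\|\hat\beta^*-\beta\|_2^2\le\frac{(2+o(1))\,k\log(p/k)}{n}\Big(\sigma^2+\E_\beta\|\tilde\beta-\beta\|_2^2\Big).\label{eq:step}
\end{align}
Substituting \eqref{eq:pilot} into \eqref{eq:step} gives an upper bound that matches \eqref{eq:lower}, and Theorem \ref{thm:main} follows.

\subsection{Proof of (\ref{eq:lower})}

Fix $\rho\in(0,1)$, and let $M=\lfloor p/k\rfloor$ and $\mu=\rho\sigma\sqrt{2(\log M)/n}$. Choose $k$ disjoint blocks of $M$ coordinates each. Draw $\beta\in\Theta_k$ by placing the value $\mu$ at one uniformly random position in each block, independently across blocks, and zero elsewhere.

Let $\hat\beta$ be any estimator. Fix a block $B$ and condition on the positions in the other blocks. Then $\beta=\beta^0+\mu e_J$, where $J$ is uniform on $B$ and $\beta^0$ is a fixed vector vanishing on $B$. Write $\E_0$ for $\E_{\beta^0}$. The likelihood ratio of $\beta^0+\mu e_j$ to $\beta^0$ is
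\[
L_j=\exp\Big(\frac{\mu X_j^T(y-X\beta^0)}{\sigma^2}-\frac{\mu^2\|X_j\|_2^2}{2\sigma^2}\Big),\qquad j\in B.
\]
Working in $\R^B$, put $u=\hat\beta_B/\mu$ and $\pi_j=L_j/\sum_{i\in B}L_i$. Since $\pi$ is a probability vector,
\[
\sum_{j\in B}\pi_j\|u-e_j\|_2^2=\|u-\pi\|_2^2+1-\|\pi\|_2^2\ge1-\max_{j\in B}\pi_j.
\]
Multiply by $\sum_{i\in B}L_i$ and use $\E_0L_i=1$. This shows that the conditional expectation of $\|\hat\beta_B-\beta_B\|_2^2$ is
\begin{equation}\label{eq:block}
\frac{\mu^2}{M}\,\E_0\sum_{j\in B}L_j\|u-e_j\|_2^2\ \ge\ \mu^2\Big(1-\frac1M\,\E_0\max_{j\in B}L_j\Big).
\end{equation}
Under $\E_0$, the vector $y-X\beta^0$ is $\calN(0,\sigma^2I_n)$ and independent of $X$. Integrating first over this vector and then over $\|X_j\|_2^2\sim\chi^2_n$, we find for large $n$ that
\[
\E_0L_j^{1/\rho}
=\E\exp\Big(\frac{1-\rho}{\rho^2}\cdot\frac{\mu^2\|X_j\|_2^2}{2\sigma^2}\Big)
=\Big(1-\frac{2(1-\rho)\log M}{n}\Big)^{-n/2}
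=M^{1-\rho+o(1)},
\]
because $(\log M)/n\to0$. Since $M\to\infty$, inequality \eqref{eq:max} with $a=1/\rho$ yields
\[
\frac1M\,\E_0\max_{j\in B}L_j\le M^{-1+\rho+\rho(1-\rho)+o(1)}=M^{-(1-\rho)^2+o(1)}\longrightarrow0.
\]
This bound does not depend on $\hat\beta$, $B$ or $\beta^0$. Average \eqref{eq:block} over $\beta^0$ and sum over the $k$ blocks. The worst-case risk is at least the average risk, so
\[
R_R(\Theta_k,\sigma)\ge(1-o(1))\,k\mu^2=\frac{(2\rho^2-o(1))\,\sigma^2k\log(p/k)}{n}.
\]
Letting $\rho\uparrow1$ proves \eqref{eq:lower}.

\subsection{Proof of (\ref{eq:pilot})}

We use a finite-sample bound, proved in Section \ref{ssec:pilotproof}.

\begin{proposition}\label{prop:pilot}
Let $q\ge3$ be an integer with $k+2q<m$. For every $\beta\in\Theta_k$,
\[
\sigma^2+\E_\beta\|\tilde\beta-\beta\|_2^2\le\sigma^2\binom pk^{3/q}\,\frac{m(m-k+2q)}{(m-k-2q)^2}.
\]
\end{proposition}

Take $q=\lceil\delta^2n\rceil$. Since $\delta^3n\ge1$, we have $\delta^2n\ge1/\delta\to\infty$, so $3\le q\le2\delta m$ for large $n$. Also $k/m\to0$. Hence the proposition applies, and its last factor tends to $1$. Finally, $\binom pk\le(ep/k)^k=\exp(\delta^3n)$ gives $\binom pk^{3/q}\le e^{3\delta}\to1$. This proves \eqref{eq:pilot}.

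\subsection{Proof of (\ref{eq:step})}

The second finite-sample bound is proved in Section \ref{ssec:stepproof}.

\begin{proposition}\label{prop:step}
For all non-random $b,\beta\in\Theta_k$,
\[
\E_\beta\|\Psi(b)-\beta\|_2^2\le\frac kN\Big((t+\sqrt2)^2+3\Big)\Big(\sigma^2+\|b-\beta\|_2^2\Big).
\]
\end{proposition}

The pilot $\tilde\beta$ lies in $\Theta_k$ and is independent of $(X'',y'')$. We may therefore condition on it, apply the proposition with $b=\tilde\beta$, and take expectations. Since $N/n\to1$ and $(t+\sqrt2)^2+3=(2+o(1))\log(p/k)$, this proves \eqref{eq:step}.

\section{Conclusion}

We have derived the asymptotic minimax risk $2\sigma^2k\log(p/k)/n$ from three moment calculations, over the full range of parameters treated in \cite{GGWM}. The estimator $\hat\beta^*$ does not involve $\sigma$, so the proof also shows that the same constant is attainable when the noise level is unknown. Like the estimator of \cite{GGWM}, it uses $k$ and involves a search over subsets. Our argument relies on the Gaussian law of the design throughout, and it does not recover the fixed-design bound for the Lasso that \cite{GGWM} obtains along the way.

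\appendix

\begin{center}
{\LARGE\bf Remaining proofs}
\end{center}

\section{Preliminaries}

Both lemmas are classical. We include their proofs to keep the note self-contained.

\begin{lemma}[Chi-square moments]\label{lem:chi}
Let $V\sim\chi^2_d$ and let $q$ be a positive integer. Then $\|V\|_{L^q}\le d+2q$. If $d>2q$, then also $\|1/V\|_{L^q}\le1/(d-2q)$.
\end{lemma}

\begin{proof}
Integrating against the density gives $\E V^s=2^s\Gamma(d/2+s)/\Gamma(d/2)$ for $s>-d/2$. Thus $\E V^q=\prod_{i=0}^{q-1}(d+2i)$, and $\E V^{-q}=\prod_{i=1}^q(d-2i)^{-1}$ when $d>2q$.
\end{proof}

\begin{lemma}[Gaussian least squares; cf.\ \cite{BF} and Proposition 3.1 in \cite{L}]\label{lem:ls}
Let $m>k$, and let the entries of $G\in\R^{m\times k}$ and $w\in\R^m$ be independent $\calN(0,1)$ variables. Put $G^+=(G^TG)^{-1}G^T$. Then $\|w-GG^+w\|_2^2\sim\chi^2_{m-k}$, and $\|G^+w\|_2^2$ has the law of $U/V$, where $U\sim\chi^2_k$ and $V\sim\chi^2_{m-k+1}$ are independent.
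\end{lemma}

\begin{proof}
The matrix $I_m-GG^+$ is an orthogonal projection of rank $m-k$ and is independent of $w$. This gives the first claim.

Given $G$, the vector $g=(G^TG)^{1/2}G^+w$ is $\calN(0,I_k)$, so it is independent of $G$. We have $\|G^+w\|_2^2=g^T(G^TG)^{-1}g$. The law of $G$ is invariant under right multiplication by orthogonal matrices, so this quantity has the same law as $\|g\|_2^2\,[(G^TG)^{-1}]_{11}$. By the Schur complement formula, $1/[(G^TG)^{-1}]_{11}$ is the squared distance from the first column of $G$ to the span of the other $k-1$ columns. That squared distance is $\chi^2_{m-k+1}$.
\end{proof}

\section{Proofs of Propositions \ref{prop:pilot} and \ref{prop:step}}

\subsection{Proof of Proposition \ref{prop:pilot}}\label{ssec:pilotproof}

Here $X$, $y$ and $z$ refer to the first $m$ observations. For a fixed set $S$ of size $k$, absorb the omitted columns into the noise:
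\[
y=X_S\beta_S+\sigma_Sw^{(S)},\qquad \sigma_S^2=\sigma^2+\|\beta_{S^c}\|_2^2,\qquad w^{(S)}=\frac{X_{S^c}\beta_{S^c}+z}{\sigma_S}.
\]
The vector $w^{(S)}$ is $\calN(0,I_m)$ and independent of $X_S$. Lemma \ref{lem:ls} therefore gives the laws of
\[
A_S=\|w^{(S)}-X_SX_S^+w^{(S)}\|_2^2\qquad\text{and}\qquad F_S=\|X_S^+w^{(S)}\|_2^2.
\]
The fit $b^{(S)}$ equals $\beta_S+\sigma_SX_S^+w^{(S)}$ on $S$ and vanishes elsewhere. Hence
\[
\|y-Xb^{(S)}\|_2^2=\sigma_S^2A_S,\qquad \sigma^2+\|b^{(S)}-\beta\|_2^2=\sigma_S^2(1+F_S).
\]
Fix a set $S_0$ of size $k$ that contains the support of $\beta$, so that $\sigma_{S_0}=\sigma$. By the definition of $\hat S$, we have $\sigma_{\hat S}^2A_{\hat S}\le\sigma^2A_{S_0}$. It follows that, almost surely,
\begin{equation}\label{eq:ratio}
\sigma^2+\|\tilde\beta-\beta\|_2^2=\sigma_{\hat S}^2(1+F_{\hat S})\le\sigma^2\max_{|S|=k}W_S,
\qquad W_S:=A_{S_0}\cdot\frac1{A_S}\cdot(1+F_S).
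\end{equation}
For each fixed $S$, H\"older's inequality and Lemmas \ref{lem:chi} and \ref{lem:ls} give
\begin{align*}
\|W_S\|_{L^{q/3}}&\le\|A_{S_0}\|_{L^q}\,\|1/A_S\|_{L^q}\,\big(1+\|F_S\|_{L^q}\big)\\
&\le\frac{m-k+2q}{m-k-2q}\Big(1+\frac{k+2q}{m-k-2q}\Big)=\frac{m(m-k+2q)}{(m-k-2q)^2}.
\end{align*}
Now take expectations in \eqref{eq:ratio}, and apply \eqref{eq:max} with $a=q/3$ to the $\binom pk$ variables $W_S$. \qed

\subsection{Proof of Proposition \ref{prop:step}}\label{ssec:stepproof}

Here $X=(x_{ij})$, $y$ and $z$ refer to the last $N$ observations. Let $h=\beta-b$ and $\tau^2=\sigma^2+\|h\|_2^2$. The residual $r=Xh+z$ in \eqref{eq:stepdef} has independent $\calN(0,\tau^2)$ entries, and
\[
v_j-\beta_j=\frac1N\sum_{i=1}^N(x_{ij}r_i-h_j).
\]
Each $r_i$ is the sum of $h_jx_{ij}$ and an independent $\calN(0,\tau^2-h_j^2)$ variable. Thus $\E(x_{ij}r_i)=h_j$ and $\E(x_{ij}^2r_i^2)=\tau^2+2h_j^2$. The $N$ summands are therefore independent and centered, with variance $\tau^2+h_j^2\le2\tau^2$. Consequently,
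\begin{equation}\label{eq:moments}
\E\|r\|_2^2=N\tau^2,\qquad \E\lambda^2=\frac{t^2\tau^2}{N},\qquad \E(v_j-\beta_j)^2\le\frac{2\tau^2}{N}.
\end{equation}
We divide the coordinates into three groups.

\begin{itemize}
\item At most $k$ coordinates have $\beta_j\ne0$. For these we use $|\Psi_j(b)-\beta_j|\le\lambda+|v_j-\beta_j|$. By \eqref{eq:moments} and the triangle inequality in $L^2$,
\[
\E(\Psi_j(b)-\beta_j)^2\le(t+\sqrt2)^2\,\frac{\tau^2}{N}.
\]

\item At most $k$ coordinates have $\beta_j=0$ and $b_j\ne0$. For these, $|\Psi_j(b)|\le|v_j|=|v_j-\beta_j|$, so $\E\Psi_j(b)^2\le2\tau^2/N$.

\item At most $p$ coordinates have $\beta_j=b_j=0$. For these, $h_j=0$, so $X_j$ is independent of $r$. Hence $v_j=Z\|r\|_2/N$, where $Z=X_j^Tr/\|r\|_2$ is $\calN(0,1)$ and independent of $r$. It follows that $|\Psi_j(b)|=(|Z|-t)_+\|r\|_2/N$. The standard normal density satisfies $\phi(t+s)\le e^{-t^2/2}\phi(s)$ for $s\ge0$, and so
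\[
\E\Psi_j(b)^2=\frac{\tau^2}{N}\cdot2\int_0^\infty s^2\phi(t+s)\,ds\le\frac{\tau^2}{N}\,e^{-t^2/2}=\frac kp\cdot\frac{\tau^2}{N}.
\]
\end{itemize}

Adding the three groups gives $\E\|\Psi(b)-\beta\|_2^2\le k\big((t+\sqrt2)^2+2+1\big)\tau^2/N$. \qed

\end{document}
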